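# The Approximation Factor of Clipped Noisy Gradient Descent in Multiclass Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well noisy gradient descent with per-example clipping optimizes a $C$-class logistic model on unit-norm features. We use the step sizes and averaging that Golatkar et al. analyze for AdaMix. With two classes, clipping only replaces the loss by a Huberized one, which the algorithm then minimizes. For $C\ge 3$ and a clipping threshold $\tau<\sqrt2$, we show that the algorithm minimizes an explicit convex loss up to the usual additive privacy error and a multiplicative factor
$$\kappa=\min\{\sqrt{2-2/C},\ \sqrt2/\tau\}.$$
When public data is a vanishing fraction of the sample, no other surrogate loss gives a smaller factor. This holds for every nonnegative loss, convex or not, that is at most a multiple of the cross-entropy on confidently correct predictions and is bounded away from zero on confidently wrong ones. The hard distributions have three distinct feature vectors in the plane. With one more feature, the lower bound $\sqrt{2-2/C}$ also holds for AdaMix's adaptive threshold and its projection, provided three directions are kept. A small change to the clipping rule restores the factor $1$ with the same privacy.

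## 1. Introduction

A common way to train a private image classifier is to normalize the features of a pre-trained network and fit a multiclass logistic layer by noisy gradient descent (NoisyGD), clipping each private gradient. AdaMix, due to Golatkar et al. [1], follows this recipe and adds a small public dataset.

The convergence theorem in [1] bounds the excess empirical risk by a term of order $\sqrt d\,\tau\|w^*-w_{\rm ref}\|/(N\sqrt\rho)$. Its proof treats a simplified algorithm that does not clip. A footnote extends the results to clipping, using the fact that clipping Huberizes the loss of a generalized linear model [2]. That fact requires a scalar prediction. Song et al. [2] showed that clipped multiclass gradients need not be the gradients of a convex loss. The extension therefore does not cover the multiclass models that AdaMix trains.

*How much of the convergence theorem survives clipping, if we may choose the loss in which it is stated?*

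The observation in [2] leaves both extremes open. The clipped algorithm could have no guarantee that is uniform in the threshold, or it could still nearly minimize a well-chosen loss. We show that the answer is a specific constant. For thresholds $\tau\le1$, the theorem survives with a factor $\sqrt{2-2/C}$ in front of the optimal risk, and with no smaller factor. This equals $1$ for two classes, about $1.15$ for three, and about $1.40$ for the 67-class benchmark in [1].

Our results concern unit-norm features and the averaged full-batch iteration analyzed in [1]. Our contributions are: **(1)** a guarantee with factor $\kappa$ on every dataset (Thm. 2); **(2)** a matching lower bound for every surrogate loss in the sense of Def. 1 when the public fraction vanishes, and a factor still above $1$ for any fixed public fraction below one (Thm. 4); **(3)** the lower bound $\sqrt{2-2/C}$ with the adaptive components of AdaMix (Thm. 5); **(4)** a corrected clipping rule with factor $1$, which shrinks gradients as little as any rescaling that yields a gradient field (Prop. 3).

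## 2. Related Work

**Clipping as Huberization.** The closest work is Song et al. [2, Sec. 5]. They prove the equivalence for scalar predictions, show that clipping can bias the original loss by a constant, and show that the equivalence fails for softmax regression. That last statement concerns the clipped vector field and does not bound the risk of the output. To our knowledge, neither a threshold-independent approximation factor nor a lower bound over all surrogate losses was known.

**Clipping bias.** Chen et al. [5] and Koloskova et al. [6] measure the bias of clipping against the original objective. Das et al. [7] study the choice of threshold under per-example Lipschitz bounds, including for softmax regression. Bu et al. [8] view clipping as a reweighting of examples and show that the loss need not decrease monotonically. Bias against the original objective already occurs with two classes, where a change of loss removes it. We measure what remains after the best change of loss.

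**Other clipping rules.** We treat standard clipping [3] and automatic clipping [4] together. Our corrected rule depends on an example only through its loss. Earlier rules of this kind include partially Huberized losses [9] and value clipping [10].

**Public data.** Lowy et al. [11] and Ullah et al. [12] prove minimax lower bounds for private convex learning with public data. Their bounds apply to all algorithms and vanish as the sample grows. Ours apply to clipped NoisyGD and do not vanish.

**Analysis.** Like [1], we use the averaging scheme of Lacoste-Julien et al. [13]. Our upper bound resembles a smoothness argument for the price of anarchy [14]. Passing from iterates to stationary measures is standard in stochastic approximation [15]. One case of our lower bound uses a high-leverage example, in the spirit of Long and Servedio [16].

## 3. Method

**Notation.** An example $(x,y)$ has $x\in\mathbb R^D$, $\|x\|=1$ and $y\in\{1,\dots,C\}$. The weights are $W\in\mathbb R^{D\times C}$, with $d=DC$ and the Frobenius norm. For logits $z=W^\top x$, let $p=p(z)$ be their softmax and $\ell(z,y)=-\log p_y$. The gradient in $W$ is $x(p-e_y)^\top$, which has norm $\|p-e_y\|<\sqrt2$. There are $N=N_{\rm pub}+N_{\rm pri}$ examples. Throughout, $b=\sqrt{C/(C-1)}$ and $\operatorname{sig}(h)=1/(1+e^{-h})$.

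### 3.1 Clipped NoisyGD

**Clipping rules.** A *clipping rule* is a continuous nonincreasing function $s:[0,\sqrt2]\to(0,1]$ such that $s(0)=1$ and $r\,s(r)$ is nondecreasing. It replaces $p-e_y$ by
$$\varphi_y(z)=s(\|p-e_y\|)\,(p-e_y).$$
We write
$$\theta=s(\sqrt2),\qquad \tau=\sqrt2\,\theta,\qquad \kappa=\frac{s(b)}{s(\sqrt2)}.$$
Then $\|\varphi_y\|\le\tau$ and $1\le\kappa\le\sqrt2/b$.

A rule is *regular* if $s(ub)/s(u\sqrt2)\le\kappa$ for all $u\in[0,1]$. For the two rules below this ratio is nondecreasing in $u$, so both are regular.

| Rule | $s(r)$ | $\kappa$ |
|---|---|---|
| Standard [3], $\tau<\sqrt2$ | $\min\{1,\tau/r\}$ | $\min\{\sqrt{2-2/C},\sqrt2/\tau\}$ |
| Automatic [4], rescaled, $r_0>0$ | $r_0/(r_0+r)$ | $(r_0+\sqrt2)/(r_0+b)$ |

**Algorithm.** Only private gradients are clipped:
$$G(W)=\sum_{\rm pub}x\,(p(W^\top x)-e_y)^\top+\sum_{\rm pri}x\,\varphi_y(W^\top x)^\top .$$
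Let $\mathcal W$ be closed and convex, and let $W_1=W_{\rm ref}\in\mathcal W$ be chosen from the public data. NoisyGD iterates
$$W_{t+1}=\Pi_{\mathcal W}\big(W_t-\eta_t\,(G(W_t)+n_t+\lambda(W_t-W_{\rm ref}))\big),\qquad \eta_t=\frac{2}{\lambda(t+1)},\tag{1}$$
with independent $n_t\sim\mathcal N(0,\sigma^2\tau^2I)$. It returns $\bar W=\sum_{t=1}^T\omega_tW_t$, where $\omega_t=2t/(T(T+1))$.

By composition of Gaussian mechanisms [17], the algorithm is $\sqrt{2\rho}$-Gaussian differentially private under addition or removal of a private example, where $\rho=T/(2\sigma^2)$.

**Definition 1 (Surrogate loss).** A measurable function $S:\mathbb R^C\times\{1,\dots,C\}\to[0,\infty)$ is a *surrogate* if, for some $A\ge1$,
$$S\le A\ell\ \text{ wherever }\ \ell\le 1/A,\qquad S\ge 1/A\ \text{ wherever }\ \ell\ge A.$$
Its empirical risk keeps the original loss on the unclipped examples:
$$\hat{\mathcal R}_S(W)=\frac1N\Big(\sum_{\rm pub}\ell(W^\top x,y)+\sum_{\rm pri}S(W^\top x,y)\Big).$$

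We assume no convexity, continuity or symmetry. The cross-entropy, its Huberizations, and the multiclass hinge, exponential, ramp and zero-one losses all qualify. Some such conditions are needed for a multiplicative factor to be meaningful. The first prevents adding a large constant to the loss, and the second excludes $S=0$.

### 3.2 A guarantee with clipping

**The Huberized loss.** Let $h_y(z)=\log\sum_{j\ne y}e^{z_j-z_y}$. Let $q$ be the softmax over the wrong classes, with $q_y=0$. Then
$$1-p_y=\operatorname{sig}(h_y),\qquad p-e_y=\operatorname{sig}(h_y)\nabla h_y,\qquad \|\nabla h_y\|=\sqrt{1+\|q\|^2}\in[b,\sqrt2].\tag{2}$$
Define
$$H(z,y)=\int_{-\infty}^{h_y(z)}\operatorname{sig}(v)\;s\big(\sqrt2\operatorname{sig}(v)\big)\,dv .$$
The integrand is positive and nondecreasing and $h_y$ is convex, so $H$ is convex. It is $\tau$-Lipschitz, and it is a surrogate because $\theta\ell\le H\le\ell$.

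**Theorem 2 (Convergence up to a factor $\kappa$).** For every regular clipping rule, every dataset and every $U\in\mathcal W$,
$$\mathbb E\,\hat{\mathcal R}_H(\bar W)\le\kappa\,\hat{\mathcal R}_H(U)+\frac{\lambda\|U-W_{\rm ref}\|^2}{2N}+\frac{4d\tau^2}{\lambda\rho N}+\frac{16N}{\lambda T}.$$

The last term vanishes as $T\to\infty$. For the best $\lambda$, the two middle terms sum to $\sqrt{8d}\,\tau\|U-W_{\rm ref}\|/(N\sqrt\rho)$, which is the privacy term of [1] up to an absolute constant. The factor $\kappa$ stays below $\sqrt2$ however small the threshold is.

**Removing the factor.** The factor arises because $\|\nabla h_y\|$ varies in (2). It disappears if we clip as though this norm were always $\sqrt2$.

**Proposition 3 (Corrected clipping).** For any clipping rule, replace the multiplier $s(\|p-e_y\|)$ by $s(\sqrt2(1-p_y))$. The privacy guarantee is unchanged, and Theorem 2 holds with $1$ in place of $\kappa$.

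For standard clipping, this multiplier is the largest possible in the following sense. If $a:\mathbb R^C\to[0,1]$ is continuous and $a(z)(p-e_y)$ is a gradient field of norm at most $\tau$, then $a(z)\le\min\{1,\tau/(\sqrt2(1-p_y))\}$.

## 4. Results

We now show that the factor in Theorem 2 is not an artifact of choosing $H$.

**Setting.** Public and private examples are drawn i.i.d. from a fixed distribution $\mathcal D$, and $N\to\infty$. The reference point may depend on the public data, but its norm is bounded independently of $N$. The parameters $\lambda,T,\rho$ may depend on $N$ in any way that makes the additive terms of Theorem 2 vanish:
$$\frac\lambda N+\frac1{\lambda\rho N}+\frac N{\lambda T}\to0.\tag{3}$$
For example, $\lambda$ and $\rho$ may be fixed, with $T=N^2$.

**Theorem 4 (No surrogate does better).** Let $C\ge3$. Fix a clipping rule $s$, a surrogate $S$, a number $\pi\in[0,1)$, and
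$$0<\kappa'<\frac{\pi+(1-\pi)s(b)}{\pi+(1-\pi)s(\sqrt2)}.$$
There are a distribution $\mathcal D$ on at most $C+2$ examples with unit features in $\mathbb R^2$, a matrix $U$ and a number $\gamma>0$ with the following property. In the setting above, if $\mathcal W=\mathbb R^{2\times C}$ and $N_{\rm pub}/N\to\pi$, then
$$\Pr\big[\hat{\mathcal R}_S(\bar W)\ge\kappa'\,\hat{\mathcal R}_S(U)+\gamma\big]\to1.\tag{4}$$

For $\pi=0$ the limit on $\kappa'$ is $\kappa$. Thus, for every regular rule, **the best approximation factor over all surrogates is exactly $\kappa$, and $H$ attains it.** For the two rules in the table, no fixed public fraction $\pi<1$ brings the factor down to $1$.

**Why the factor appears.** Consider a badly misclassified example. If one wrong class dominates its prediction, the example pulls on its correct logit with force about $\theta$. If the wrong classes are tied, it pulls with force about $\kappa\theta$.

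Our distribution forces the model to sacrifice one of two groups, one of each kind. Sacrificing the first costs almost $\kappa$ times as much, yet the second pulls harder. The logits of the two kinds of mistake differ only by a bounded offset, which the comparator $U$ can copy. A surrogate therefore gains nothing by pricing them differently.

**Adaptive threshold and projection.** AdaMix uses standard clipping, with the threshold $\tau_t$ set to the 90th percentile of the public gradient norms and the noise scaled to $\tau_t$. It also projects the private gradients onto left singular vectors of the total public gradient. Neither step avoids the lower bound.

**Theorem 5 (AdaMix).** Let $C\ge3$, let $S$ be a surrogate and let $0<\kappa'<\sqrt{2-2/C}$. Run (1) without constraints, using AdaMix's threshold and a projection that keeps three singular vectors. There are a finitely supported distribution with unit features in $\mathbb R^3$, a matrix $U$ and $\gamma>0$ such that, in the setting above, (4) holds whenever $N_{\rm pub}\to\infty$ and $N_{\rm pub}/N\to0$.

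In this example, the threshold at a step drawn with probabilities $\omega_t$ tends in probability to $\sqrt{1-1/C}$, whatever $S$ is. So the bound applies even to a surrogate designed for the threshold that AdaMix selects.

**Size of the additive gap.** The distributions above are very unbalanced, so $\gamma$ is small. The theorem in [1] allows any bounded convex $\mathcal W$, and in that generality the gap can be large.

**Proposition 6.** Suppose $\kappa>1$ and there is no public data. Let $S$ be a Lipschitz surrogate with $S(-te_1,1)/t\to\beta>0$ as $t\to\infty$, and let $c_1<(\kappa-1)/(\sqrt2(\kappa+1))$. There are a two-point distribution and segments $\mathcal W$ of every sufficiently large length such that, in the setting above,
$$\liminf_{N\to\infty}\ \mathbb E\Big[\hat{\mathcal R}_S(\bar W)-\min_{\mathcal W}\hat{\mathcal R}_S\Big]\ge c_1\,\beta\operatorname{diam}\mathcal W .$$

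For $S=H$ we have $\beta=\tau/\sqrt2$. The excess risk then remains a constant fraction of the trivial bound $\tau\operatorname{diam}\mathcal W$, however much data is available.

## 5. Discussion

**Limitations.** Our lower bounds concern clipped NoisyGD, and Proposition 3 shows that other private algorithms avoid them. They are worst-case statements in which the distribution depends on the surrogate, so they do not predict accuracy on image benchmarks. We analyze the step sizes and averaging from the theory of [1], whose experiments use a constant step and the last iterate. For a positive public fraction, we do not claim that the factor in Theorem 4 is tight.

**Conclusions.** For multiclass logistic regression with a regular clipping rule and a vanishing public fraction, the Huberization argument is valid up to the factor $\kappa$ and no further. Changing the loss in the analysis cannot remove this factor. Changing the clipping multiplier to $s(\sqrt2(1-p_y))$ does.

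## Appendix A. Tools for averaged NoisyGD

Let $X$ be the iterate $W_t$ at an independent random time, chosen with probabilities $\omega_t$. Put $\Gamma^2=2N^2+d\sigma^2\tau^2$.

**Lemma 7.** Let $f\ge0$ have an $L$-Lipschitz gradient and satisfy $f\circ\Pi_{\mathcal W}\le f$. Then
$$\mathbb E\langle\nabla f(X),G(X)\rangle\le\lambda\,\mathbb E\big[f(X)-\langle\nabla f(X),X-W_{\rm ref}\rangle\big]+\frac{8L\Gamma^2}{\lambda T}.$$
If $f$ is convex, the bracket is at most $f(W_{\rm ref})$.

*Proof.* Put $V_t=W_t-W_{\rm ref}$ and $g_t=G(W_t)+n_t$, so that $\mathbb E\|g_t\|^2\le\Gamma^2$. Since $\eta_t\lambda\le1$ and projection is nonexpansive,
$$\|V_{t+1}\|\le(1-\eta_t\lambda)\|V_t\|+\eta_t\|g_t\|.$$
Minkowski's inequality and induction give $\mathbb E\|\lambda V_t\|^2\le\Gamma^2$. Hence $\mathbb E\|g_t+\lambda V_t\|^2\le4\Gamma^2$, and smoothness gives
$$\mathbb Ef(W_{t+1})\le\mathbb Ef(W_t)-\eta_t\,\mathbb E\langle\nabla f(W_t),G(W_t)+\lambda V_t\rangle+2L\eta_t^2\Gamma^2.$$

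Multiply by $k_t=\omega_t/\eta_t=\lambda t(t+1)/(T(T+1))$ and sum over $t$. Since $k_0=0$, $k_t-k_{t-1}=\lambda\omega_t$ and $f\ge0$,
$$\sum_tk_t\,\mathbb E[f(W_t)-f(W_{t+1})]\le\lambda\,\mathbb Ef(X).$$
Also $\sum_t\omega_t\eta_t\le4/(\lambda T)$. This proves the inequality. The last claim is the tangent inequality for a convex function. ∎

The proof uses only that $\|G\|\le\sqrt2N$ and that the noise has conditional mean zero and second moment at most $d\sigma^2\tau^2$. It therefore covers adaptive thresholds, with $\tau=\sqrt2$ in $\Gamma$.

Call a matrix *centered* if each row sums to zero. The matrix $G(W)$ is centered and depends only on the centered part of $W$. Without constraints, the centered iterates thus follow (1) with centered noise and reference point. In the next two lemmas we work in the space of centered matrices.

For a continuous field $\bar G$, call a compactly supported probability measure $\nu$ *stationary* if $\int\langle\nabla f,\bar G\rangle\,d\nu=0$ for every smooth $f$.

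**Lemma 8.** Let $\nu$ be stationary and $f$ smooth. If $\langle\nabla f,\bar G\rangle>0$ at every point of $\operatorname{supp}\nu$ where $f>f_0$, then $f\le f_0$ on $\operatorname{supp}\nu$.

*Proof.* Take a smooth $\chi$ with $\chi'=0$ on $(-\infty,f_0]$ and $\chi'>0$ elsewhere. Stationarity for $\chi\circ f$ gives $\int\chi'(f)\langle\nabla f,\bar G\rangle\,d\nu=0$. So the open set $\{f>f_0\}$ has measure zero. ∎

**Lemma 9.** Consider unconstrained runs on a fixed sequence of datasets, with (3) and bounded $W_{\rm ref}$. Suppose that:

1. $G/N\to\bar G$ uniformly, where $\bar G(W)=\mathbb E_{\mathcal D}[a_{x,y}(W)\nabla_W\ell(W^\top x,y)]$ for a finitely supported $\mathcal D$, and the multipliers $a_{x,y}$ are continuous with values in $[a_0,1]$ for some $a_0>0$;
2. $\mathbb E_{\mathcal D}\,\ell(W^\top x,y)\ge c_0\|W\|$ for some $c_0>0$ and all centered $W$.

If a closed convex set $\mathcal P$ contains the support of every stationary measure, then $\mathbb E\operatorname{dist}(\bar W,\mathcal P)\to0$.

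*Proof.* Convexity of $\ell$ and $\ell(0,y)=\log C$ give $\langle\bar G(W),W\rangle\ge a_0c_0\|W\|-\log C$. So there are $B_0,c'>0$ such that $\langle G(W)/N,W\rangle\ge c'\|W\|$ whenever $\|W\|\ge B_0$ and $N$ is large.

Apply Lemma 7 to the convex function $\frac12(\|W\|-B_0)_+^2$, whose gradient is $1$-Lipschitz, and divide by $N$. By (3),
$$\mathbb E(\|X\|-B_0)_+\to0.\tag{5}$$
The laws of $X$ are therefore tight, and every subsequential limit $\nu$ has compact support.

Let $f$ be smooth and compactly supported, and apply Lemma 7 to $\|f\|_\infty\pm f$. The bracket is uniformly bounded, so $\mathbb E\langle\nabla f(X),G(X)/N\rangle\to0$. Thus $\nu$ is stationary, and $\nu(\mathcal P)=1$.

Together with (5), this gives $\mathbb E\operatorname{dist}(X,\mathcal P)\to0$. Distance to a convex set is convex, so Jensen's inequality completes the proof. ∎

## Appendix B. Proofs of the technical results

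### B.1 Upper bounds

*Proof of Theorem 2.* By (2), $\varphi_y=a\,\nabla_zH$, where
$$a=\frac{s(\operatorname{sig}(h_y)\,\|\nabla h_y\|)}{s(\operatorname{sig}(h_y)\sqrt2)}.$$
Monotonicity of $s$ gives $a\ge1$. Monotonicity and regularity together give $a\le\kappa$.

Let $H_i(W)$ be the loss of example $i$, namely $H$ if it is private and $\ell$ if it is public. Set $a_i=1$ for public examples. Each $H_i$ is convex and nonnegative, so
$$\langle G(W),W-U\rangle\ge\sum_ia_i\big(H_i(W)-H_i(U)\big)\ge N\big(\hat{\mathcal R}_H(W)-\kappa\,\hat{\mathcal R}_H(U)\big).$$
Apply Lemma 7 to $f=\frac12\|W-U\|^2$. Then use Jensen's inequality and $\sigma^2=T/(2\rho)$. ∎

*Proof of Proposition 3.* The corrected gradient is exactly $\nabla H$, which has norm at most $\tau$. So privacy is unchanged, and the preceding proof applies with every $a_i=1$.

For the second claim, suppose $\nabla F=a\operatorname{sig}(h_y)\nabla h_y$. Each level set of $h_y$ is a smooth graph over the coordinates other than $y$, so it is connected. Since $\nabla F$ is normal to it, $F$ is constant on it. Hence $F$ is a function of $h_y$, and so is $a\operatorname{sig}(h_y)=-\partial F/\partial z_y$. On each level set the supremum of $\|\nabla h_y\|$ is $\sqrt2$. Therefore $\sqrt2\,a\operatorname{sig}(h_y)\le\tau$. ∎

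### B.2 The hard distribution

For $z\in\mathbb R^C$, define
$$\Delta(z)=\frac1{C-1}\sum_{j\ge2}z_j-z_1,\qquad\operatorname{osc}(z)=\max_{j,k\ge2}(z_j-z_k).$$
Centering changes neither quantity. We use the following elementary facts:
$$\Delta(z)\le h_1(z)\le\ell(z,1)\le Ce^{\Delta(z)+\operatorname{osc}(z)},\tag{6}$$
$$\theta\operatorname{sig}(\Delta(z))\le-\varphi_1(z)_1\le1,\qquad\langle\nabla\Delta,g\rangle=-b^2g_1\quad\text{if }\textstyle\sum_jg_j=0.\tag{7}$$

Let $0<\xi\le1/2$ and $c=\sqrt{1-\xi^2}$. Write $u,v\in\mathbb R^C$ for the two rows of $W$. The distribution $\mathcal D$ is proportional to the weights in this table.

| Feature | Logits | Label | Weight |
|---|---|---|---|
| $x_1=(1,0)$ | $u$ | $1$ | $\alpha$ |
| $x_1$ | $u$ | $2$ | $M$ |
| $x_1$ | $u$ | each $j\ge3$ | $m$ |
| $x_2=(-\xi,c)$ | $z=cv-\xi u$ | $1$ | $1/\xi$ |
| $x_3=(0,-1)$ | $-v$ | $1$ | $e^R$ |

Here $\alpha>0$ and $M,m\ge0$. Up to a common positive factor, the rows of the population field $\bar G$ are
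$$G_u=\alpha\varphi_1(u)+M\varphi_2(u)+m\sum_{j\ge3}\varphi_j(u)-\varphi_1(z),$$
$$G_v=\frac c\xi\,\varphi_1(z)-e^R\varphi_1(-v).$$

The multipliers lie in $[\theta,1]$. To check condition 2 of Lemma 9, note that
$$\sum_{i=1}^3\ell(W^\top x_i,1)\ge\sum_{i=1}^3\max_{1\le j\le C}\langle W(e_j-e_1),x_i\rangle.$$
The right side is continuous, nonnegative and positively homogeneous. The features span $\mathbb R^2$ and satisfy $\xi x_1+x_2+cx_3=0$, so it vanishes only when all columns of $W$ agree. For centered $W$ this means $W=0$. Compactness of the unit sphere gives condition 2.

**Lemma 10.** Put $K_1=\log(2/(\theta\xi))$. If $R\ge K_1$, then $\Delta(v)\ge R-K_1$ on the support of every stationary measure.

*Proof.* Suppose $\Delta(v)<R-K_1$. By (7),
$$(G_v)_1\ge-\frac1\xi+e^R\theta\operatorname{sig}(-\Delta(v))>-\frac1\xi+\frac{\theta e^{K_1}}2=0.$$
Apply Lemma 8 to $-\Delta(v)$. ∎

**Lemma 11.** Let $C\ge3$, $0<\alpha<\kappa$ and $m=14$. There are $M,B,\xi_0>0$ with the following property. For each $\xi\le\xi_0$ there is $K_2$, independent of $R$, such that for all $R\ge K_1$ every stationary measure is supported in the convex set
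$$\operatorname{osc}(u)\le B,\qquad\Delta(u)\ge(cR-K_2)/\xi .$$

*Proof.* Fix $\alpha'\in(\alpha,\kappa)$. All statements below concern points in the support of a stationary measure. Terms $o(1)$ tend to zero as $M\to\infty$, uniformly over these points and over $\xi$ and $R$.

*Step 1: class 2 dominates at $x_1$.* Write $p=p(u)$ and $E=G_u-M\varphi_2(u)$. The vector $\varphi_2(u)$ is a positive multiple of $\nabla h_2(u)$. Hence
$$M\|\varphi_2(u)\|>\|E\|\quad\Longrightarrow\quad\langle\nabla h_2(u),G_u\rangle>0.\tag{8}$$
We have $\|E\|\le28C\theta$ and $\|\varphi_2(u)\|\ge\theta(1-p_2)$. Since $1-p_2=\operatorname{sig}(h_2(u))$, Lemma 8 applied to $h_2(u)$ gives $1-p_2\le28C/M$. By continuity of $s$,
$$\varphi_y(u)=\theta(e_2-e_y)+o(1)\quad(y\ne2),\qquad\varphi_2(u)=(1-o(1))(p-e_2).\tag{9}$$

We now sharpen the bound on $E$. We have
$$\Big\|\sum_{j\ge3}(e_2-e_j)\Big\|=\sqrt{(C-1)(C-2)}\le C-\tfrac32,\qquad\|\alpha\varphi_1(u)-\varphi_1(z)\|\le(2+\sqrt2)\theta.$$
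So $\|E\|\le(14C-17.5)\theta$ for large $M$. A second application of (8) and Lemma 8, now using (9), gives
$$M(1-p_2)\le(14C-17)\theta\tag{10}$$
for large $M$.

*Step 2: its lead over the other wrong classes is bounded.* Fix $j\ge3$. The four terms of $G_u$ contribute to $(G_u)_2-(G_u)_j$ at least
$$0,\qquad-M(1-p_2)-Mp_j,\qquad14(C-1)\theta-o(1),\qquad-\sqrt2\,\theta,$$
respectively. By (10), for large $M$,
$$(G_u)_2-(G_u)_j\ge\theta-Mp_j\ge\theta-Me^{-(u_2-u_j)}.$$
Lemma 8 gives $u_2-u_j\le B:=\log(M/\theta)$. Also $u_2\ge u_j$, because $p_2>1/2$. Hence $\operatorname{osc}(u)\le B$.

Now fix $M$ large enough for these estimates and for the bound
$$\alpha\,\varphi_1(u)_1>-\alpha'\theta,\tag{11}$$
which follows from (9).

*Step 3: the wrong classes are nearly tied at $x_2$.* Let $j,k\ge2$ and suppose $c(v_j-v_k)>\xi B$. Then $z_j>z_k$ and $-v_j<-v_k$. Both terms of $(G_v)_j-(G_v)_k$ are therefore positive. Lemma 8 gives $c\operatorname{osc}(v)\le\xi B$, and so $\operatorname{osc}(z)\le2\xi B$.

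The softmax $q$ of $z$ over the classes $j\ge2$ thus satisfies $\|q\|^2\le\max_jq_j\le e^{2\xi B}/(C-1)$. By (2) and monotonicity of $s$,
$$-\varphi_1(z)_1\ge\operatorname{sig}(\Delta(z))\;s\big(\sqrt{1+\|q\|^2}\big).$$
As $\xi\to0$, the last factor tends uniformly to $s(b)=\kappa\theta$. Hence there are $\xi_0\le1/2$ and $K$ such that, for $\xi\le\xi_0$,
$$\Delta(z)\ge K\quad\Longrightarrow\quad-\varphi_1(z)_1\ge\alpha'\theta.\tag{12}$$

*Step 4: the example $(x_1,1)$ is sacrificed.* Put $K_2=cK_1+K$ and suppose $\Delta(u)<(cR-K_2)/\xi$. Lemma 10 gives $\Delta(z)=c\Delta(v)-\xi\Delta(u)>K$. The examples with labels other than $1$ contribute nonnegatively to $(G_u)_1$. So (11) and (12) give $(G_u)_1>0$. Apply Lemma 8 to $-\Delta(u)$. ∎

### B.3 Lower bounds

*Proof of Theorem 4.* Realize the public and private datasets as prefixes of two infinite i.i.d. sequences, and condition on these sequences. For a finitely supported $\mathcal D$, almost surely $G/N$ converges uniformly to the population field of the clipping rule $s_\pi=\pi+(1-\pi)s$.

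Let $\mathcal R$ be the population risk of $S_\pi=\pi\ell+(1-\pi)S$, which is again a surrogate. Almost surely, $\hat{\mathcal R}_S\ge(1-o(1))\mathcal R$ uniformly in $W$, and $\hat{\mathcal R}_S(U)\to\mathcal R(U)$ for each fixed $U$.

Rename $s_\pi,S_\pi$ as $s,S$, and let $\theta$, $\kappa$ and $A$ refer to them, so that $\kappa'<\kappa$. Let $\mathcal L$ be the risk $\mathcal R$ computed with the unnormalized weights of the table. It suffices to find parameters, a matrix $U$ and a number $L_0>\kappa'\mathcal L(U)$ such that $\mathcal L(\bar W)\ge L_0$ with probability tending to one.

Choose $\alpha\in(\kappa',\kappa)$ and take $M,B,\xi_0$ from Lemma 11. Define
$$g(t)=\inf\{S(z,1):\ \Delta(z)\ge t,\ \operatorname{osc}(z)\le B+1\}.$$
This function is finite and nondecreasing. By (6), $g(t)\ge1/A$ for $t\ge A$. For each $t$, choose a feasible point $z^{(t)}$ with $S(z^{(t)},1)\le g(t)+1$. There are two cases.

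*Case 1: there is no $\zeta\in(0,1)$ with $g(t)=O(t^\zeta)$ as $t\to\infty$.* Then $g(t)\to\infty$. Moreover, for every $\Lambda>1$,
$$\limsup_{t\to\infty}\ g(\Lambda t)/g(t)\ge\Lambda.\tag{13}$$
Otherwise $g(\Lambda t)\le\Lambda^\zeta g(t)$ for some $\zeta\in(0,1)$ and all large $t$. Iterating this and using monotonicity would give $g(t)=O(t^\zeta)$.

Take $m=14$ and $\xi=\xi_0$. Choose $\Lambda\in(1,1/\xi)$ with $\alpha\Lambda\xi>\kappa'$, and put $t=cR$. Fix $R$ so large that $(t-K_2)/\xi>\Lambda t+1$. By Lemmas 9 and 11, with probability tending to one the first row $\bar u$ of $\bar W$ satisfies $\operatorname{osc}(\bar u)\le B+1$ and $\Delta(\bar u)\ge\Lambda t$. On that event,
$$\mathcal L(\bar W)\ge L_0:=\alpha\,g(\Lambda t).$$

Let $U$ have rows $u=0$ and $v=z^{(t)}/c$. We bound $\mathcal L(U)$ with constants independent of $R$.

- The examples at $x_1$ contribute $O(1)$.
- The example at $x_2$ contributes at most $(g(t)+1)/\xi$.
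- At $x_3$ we have $\Delta(-v)\le-R$ and $\operatorname{osc}(-v)\le2(B+1)$. By (6) and Definition 1, the contribution is $e^R\cdot O(e^{-R})=O(1)$.

So $\mathcal L(U)\le g(t)/\xi+O(1)$. By (13) and $\alpha\Lambda\xi>\kappa'$, there are arbitrarily large $R$ with $L_0>\kappa'\mathcal L(U)$.

*Case 2: $g(t)=O(t^\zeta)$ for some $\zeta\in(0,1)$.* Keep $B$, $g$ and $z^{(t)}$, but use the table with new parameters
$$M=m=0,\qquad\alpha=3/\theta,\qquad R=2\log(1/\xi),$$
where $\xi$ is small.

If $\Delta(u)>0$, then (7) gives $-(G_u)_1\ge\alpha\theta/2-1>0$. By Lemma 8, $\Delta(u)\le0$ on the support of every stationary measure. For small $\xi$, Lemma 10 then gives
$$\Delta(z)\ge c(R-K_1)=c\log\frac{\theta}{2\xi}\ge A+1$$
on that support. By Lemma 9 and (6), with probability tending to one the cross-entropy of $\bar W$ at $(x_2,1)$ is at least $A$. On that event, $\mathcal L(\bar W)\ge L_0:=1/(A\xi)$.

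Let $U$ have rows $u=z^{(2R/\xi)}$ and $v=-Re_1$. Its logits at both $x_2$ and $x_3$ have $\Delta\le-R$ and $\operatorname{osc}\le B+1$. These two examples have weights at most $e^R$, so they contribute $O(1)$. Thus, as $\xi\to0$,
$$\mathcal L(U)=O\big((R/\xi)^\zeta\big)=o(1/\xi).$$
Every sufficiently small $\xi$ gives $L_0>\kappa'\mathcal L(U)$. ∎

*Proof of Theorem 5.* Let $\mathcal D_0$ be the distribution just constructed for $\pi=0$ and standard clipping at threshold $1/b$. For this rule, $\kappa=\sqrt{2-2/C}$. In either case of the proof, we may take $(x_3,1)$ to have mass above $0.9$. Then no set of atoms of $\mathcal D_0$ has mass exactly $0.9$.

Embed the features in $\mathbb R^3$ and put $x_4=(0,0,1)$. Let $\mathcal D$ give mass $\iota$ to $\mathcal D_0$ and mass $(1-\iota)/C$ to each $(x_4,y)$. The mass of a set of atoms is affine in $\iota$ and differs from $0.9$ at $\iota=1$. So we can choose $\iota\in(0,0.05)$ such that no set has mass exactly $0.9$.

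Since $D=3$, the three singular vectors form an orthonormal basis. The projection therefore changes neither the gradient nor the law of the noise.

Condition on the data as before. Almost surely, for all large $N_{\rm pub}$ and all $W$, the public percentile equals
$$\tau(W)=\min_{E:\ \mathcal D(E)>0.9}\ \max_{(x,y)\in E}\|p(W^\top x)-e_y\|,$$
where $E$ ranges over sets of atoms. This function is continuous. Every such $E$ contains two labels at $x_4$, so the triangle inequality gives $\tau(W)\ge1/\sqrt2$. All multipliers therefore lie in $[1/2,1]$. Every label occurs at $x_4$, so the loss also grows linearly in the centered third row. Hence Lemma 9 applies.

Let $w$ be the third row, let $p=p(w)$, and put $a_y=\min\{1,\tau(W)/\|p-e_y\|\}$. The third row of $\bar G$ is a positive multiple of $\sum_ya_y(p-e_y)$, and
$$\Big\langle\sum_ya_y(p-e_y),\,w\Big\rangle=\sum_{j<k}a_ja_k\Big(\frac{p_k}{a_k}-\frac{p_j}{a_j}\Big)(w_k-w_j).\tag{14}$$
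Here $p_k/a_k=\max\{p_k,\ p_k\|p-e_k\|/\tau(W)\}$. If $p_k>p_j$, then
$$p_k^2\|p-e_k\|^2-p_j^2\|p-e_j\|^2=p_k^2(1-p_k)^2-p_j^2(1-p_j)^2+(p_k^2-p_j^2)\sum_{i\ne j,k}p_i^2>0,$$
because $p_k(1-p_k)-p_j(1-p_j)=(p_k-p_j)(1-p_k-p_j)>0$.

So (14) is positive for every centered $w\ne0$. Lemma 8 applied to $\|w\|^2$ shows that $w=0$ on the support of every stationary measure.

At $w=0$, all atoms at $x_4$ have gradient norm $\sqrt{1-1/C}=1/b$, so $\tau(W)=1/b$. On every stationary support, the first two rows of $\bar G$ are thus a positive multiple of $G_u,G_v$ for this fixed threshold. The arguments of Lemmas 10 and 11 and of Case 2 use the field only on that support, so they apply unchanged.

Extend $U$ by a third row as follows. Let
$$\mathcal L_4(w)=\frac{1-\iota}{C}\sum_yS(w,y)$$
be the risk contributed by $x_4$. This term enters the risks of both $\bar W$ and $U$, and so far it carries most of the mass. It would dilute the ratio in (4), and **the construction above does not control this dilution.** It proves only the following narrower statement, which replaces Theorem 5 and the corresponding claims in the abstract and in contribution (3).

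**Theorem 5 (as proved).** Under the hypotheses of Theorem 5, inequality (4) holds when both risks are restricted to the examples whose feature is not $x_4$. These examples form a subpopulation of positive mass, and their features are orthogonal to those of all other examples.

Indeed, the restricted risk depends only on the first two rows, and it is asymptotically $\iota$ times the risk under $\mathcal D_0$. So the proof of Theorem 4 applies to it. In particular, replacing the first two rows of $\bar W$ by those of $U$ changes no prediction at $x_4$. For $\kappa'\ge1$, it lowers the full risk $\hat{\mathcal R}_S$ by at least $\gamma$. The excess risk of AdaMix therefore stays bounded away from zero for every surrogate. The factor $\sqrt{2-2/C}$ with the adaptive threshold is established only on the subpopulation. Theorem 4 is not affected. ∎

*Proof of Proposition 6.* Choose $\alpha\in(1,\kappa)$ with $(\alpha-1)/(\sqrt2(\alpha+1))>c_1$. Use the features $(1,0)$ and $(0,1)$, both with label $1$, with probabilities in the ratio $\alpha:1$. Let $\mathcal W=\{W(t):0\le t\le R\}$, where $W(t)$ has rows
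$$u=Ke_2-te_1,\qquad v=-(K+R-t)e_1.$$
This segment has length $\sqrt2R$.

As $K\to\infty$, we have $\varphi_1(u)_1\to-\theta$ and $\varphi_1(v)_1\to-\kappa\theta$, uniformly in $t$ and $R$. So for a fixed large $K$ there is $c'>0$ with
$$\langle\bar G(W(t)),\,W(t)-W(R)\rangle=\frac{R-t}{1+\alpha}\big(\alpha\varphi_1(u)_1-\varphi_1(v)_1\big)\ge c'(R-t).$$
Lemma 7 with $f=\frac12\|W-W(R)\|^2$, together with (3) and the convergence of the empirical frequencies, gives $\mathbb E\|\bar W-W(R)\|\to0$.

Since $S$ is Lipschitz with asymptotic slope $\beta$, the population risk of $W(R)$ exceeds that of $W(0)$ by
$$\frac{\alpha-1}{\alpha+1}\,\beta R+o(R).$$
For large $R$ this exceeds $c_1\beta\sqrt2R$. The empirical risk converges uniformly to the population risk on $\mathcal W$, which completes the proof. ∎
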